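# Model-Free Finite-Time Reachability for Partially Uncontrolled Nonlinear Systems and the Cost of Actuator Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to steer a nonlinear system with bounded inputs to a target at a prescribed time, when the dynamics are unknown and an adversary holds some of the actuators. The state is observed exactly, and the adversary's input is not observed. For fully actuated systems with $d$ states and $m$ controlled inputs, one controller arrives exactly whenever a given tube around a path to the target can be followed with a positive margin of authority. Accuracy $\varepsilon$ costs $O\big(2^k\binom{m}{k+1}+\log(1/\varepsilon)\big)$ input switches, where $k=m-d$ and the constants are polynomial in three dimensionless parameters of the task. For fixed $k$, this count is polynomial in the dimension. Conversely, every deterministic controller needs $2^k-1$ switches on a family of linear systems with one lost actuator. We then remove full actuation. One model-free controller gives local exact arrival at an equilibrium for every smooth system that has constant input rank, is small-time controllable at a polynomial rate with small inputs, and has controlled inputs that strictly dominate the lost ones. For driftless bracket-generating systems, this result is global for long enough horizons.

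## I. Introduction

A failure or an attack can leave an actuator producing arbitrary inputs within its range. The remaining actuators must then complete the task against it, within their own limits. For known linear systems, Bouvier and Ornik [3] studied this problem assuming that the uncontrolled input is measured. Padmanabhan and Ornik [1] treated nonlinear systems without that measurement. Following [2], they invert a driftless approximation of the dynamics on intervals of geometrically decreasing length. Their guarantee needs a known input matrix of full row rank, together with smallness conditions. They propose two further problems: to learn the approximation from data, and to remove the rank condition.

The first problem has a basic obstacle. Without an adversary, $m+1$ short test inputs reveal the local dynamics [4]. With an adversary, the input matrix cannot be identified. In the system $\dot x=B(u+\rho w)$, the choice $w=Ku$ with $\|K\|_\infty\le1$ imitates an unattacked system with input matrix $B(I+\rho K)$ for all time. Larger test inputs, which overcome disturbances in [9], are excluded by the input bounds.

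Universal adaptive control avoids identification by searching for a control direction. Examples are Nussbaum gains [5], funnel control [7] and high-frequency dither [22]. For an arbitrary invertible input matrix, the classical method searches a precomputed list of gain matrices whose size grows rapidly with the dimension [6], [8]. We know of no bound for these schemes that is polynomial in the dimension and covers an adversary almost as strong as the controller. Guarantees in terms of finitely many mistakes go back to Yakubovich [10]. The modern framework of [11] assumes a known parametrized model class and an oracle supplying robust controllers.

We address both problems of [1] and obtain three results.

1. For fully actuated systems, one controller that knows nothing about the vector fields arrives exactly whenever a given tube to the target has a positive margin of authority (Theorem 1). Its number of switches is a learning term, independent of $\varepsilon$, plus a term logarithmic in $1/\varepsilon$. The learning term is polynomial in the dimension for fixed redundancy $k=m-d$.
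2. Exponential dependence on $k$ and the logarithmic term are both unavoidable (Theorem 2). Spare actuators are the usual source of resilience, but in the worst case they are exponentially expensive to learn to use.
3. For smooth underactuated systems of constant input rank, strict domination of the lost actuators and a quantitative form of local controllability suffice for local exact arrival at an equilibrium (Theorem 3). The controller knows neither the actuated directions nor the Lie bracket structure.

Several ingredients are classical. Aiming at a reference point comes from differential games [15], as do geometrically spaced observations [16]. We also use the shrinking tube of funnel control [7] and the perceptron estimate [12]. The new ingredient is a learner that assigns a perceptron to each possible facet of the unknown velocity set, and combines them through the Borsuk–Ulam theorem. Choosing an action by a topological existence theorem has a precedent in defensive forecasting [13]. Theorem 3 combines this learner with iterative steering [19] and a fitted Chen–Fliess series, which was proposed for learning control in [18].

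Section II states the problem, Section III describes the controller, and Section IV proves its guarantee. Section V gives the lower bounds, Section VI treats underactuated systems, and Section VII contains examples.

## II. Problem Formulation

Consider the system
$$\dot x=f(x)+g^c(x)u+g^{uc}(x)w,\qquad x(0)=x_0\in\mathbb R^d, \tag{1}$$
with locally Lipschitz $f$, $g^c$ and $g^{uc}$. The controlled input $u$ takes values in $U=[-1,1]^m$. The uncontrolled input $w$ is any piecewise continuous signal with values in $W=[-1,1]^p$. We write $|\cdot|$ for the Euclidean norm. For a matrix with $m$ columns, we set
$$\|B\|=\max_{u\in U}|Bu|=\max_{|\lambda|=1}\|B^\top\lambda\|_1 .$$

A *controller* produces a piecewise constant input. It decides when to switch, and to which value, deterministically from the state trajectory observed so far. Switching times may accumulate only at the final time. Our guarantees hold for every $w$, so they cover an adversary that reacts instantly to $u$.

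**Problem 1.** Given $x_0$, a target $x_{tg}$, a time $t_f>0$ and $\varepsilon\ge0$, design a controller that does not depend on $f$, $g^c$, $g^{uc}$ or $p$ and achieves $|x(t_f)-x_{tg}|\le\varepsilon$ for every $w$, using as few switches as possible.

Define the *margin of authority* at state $x$ and velocity $v$ by
$$H(x,v)=\min_{|\lambda|=1}\Big[\|g^c(x)^\top\lambda\|_1-\|g^{uc}(x)^\top\lambda\|_1+\lambda^\top(f(x)-v)\Big]. \tag{2}$$
By convex separation, $H(x,v)>0$ exactly when $v-f(x)-g^{uc}(x)w$ lies in the interior of $g^c(x)U$ for every $w\in W$.

The designer picks a $C^1$ path $r:[0,t_f]\to\mathbb R^d$ from $x_0$ to $x_{tg}$, such as the straight path at constant speed, and a radius $\delta>0$. Let $\psi(t)=\delta(1-t/t_f)$. The curves $r+\psi\xi$ with $|\xi|\le1$ fill a tube that closes at the target.

**Assumption 1.** The minimum $\mu$ of $H\big(r(t)+\psi(t)\xi,\ \dot r(t)+\dot\psi(t)\xi\big)$ over $t\in[0,t_f]$ and $|\xi|\le1$ is positive.

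By continuity, this holds for all small $\delta$ if $H(r,\dot r)>0$ along the path. Proposition 1 shows that the path cannot be followed, even with full information, if $H(r,\dot r)$ is negative anywhere. Adding the brackets in (2) for $\lambda$ and $-\lambda$ shows that Assumption 1 forces $g^c$ to have rank $d$ in the tube. Hence the *redundancy* $k=m-d$ is nonnegative.

## III. Method

The controller observes the scaled error $\xi(t)=(x(t)-r(t))/\psi(t)$, which starts at $0$, and keeps it in the unit ball.

A *rule* is a vector $\sigma\in\{-1,0,1\}^m$ with exactly $k+1$ nonzero entries. A vertex $u\in\{-1,1\}^m$ *obeys* $\sigma$ if $u_i=\sigma_i$ whenever $\sigma_i\ne0$. The number of pairs $\pm\sigma$ is
$$R=2^k\binom{m}{k+1}. \tag{3}$$
Each rule has a weight $a_\sigma\in\mathbb R^d$ and a counter $c_\sigma$, both initially zero. We always maintain $a_{-\sigma}=-a_\sigma$ and $c_{-\sigma}=c_\sigma$. The weight records a guess that every input obeying $\sigma$ moves $\xi$ at an acute angle to $a_\sigma$.

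A *certificate* for a unit vector $\zeta$ is a vertex $u$ together with a nonempty set $\Sigma$ of rules that $u$ obeys, such that
$$\beta\zeta\in\operatorname{conv}\{a_\sigma:\sigma\in\Sigma\}\quad\text{for some }\beta\ge0. \tag{4}$$
Its *load* is $\max_{\sigma\in\Sigma}c_\sigma$. Lemma 1 shows that a certificate always exists.

Step $n$ starts at time $t_n$, with $t_0=0$. Put $\xi_n=\xi(t_n)$ and $s_n=1-|\xi_n|^2$.

1. Let $\zeta_n=-\xi_n/|\xi_n|$, or a fixed unit vector if $\xi_n=0$. Select a certificate $(u,\Sigma)$ for $\zeta_n$ of least load.
2. Hold $u$ until the first time $t_{n+1}$ at which $|\xi-\xi_n|=s_n/6$. Put $y_n=6(\xi_{n+1}-\xi_n)/s_n$.
3. For each $\sigma\in\Sigma$ with $a_\sigma^\top y_n<1$, add $y_n$ to $a_\sigma$ and add $1$ to $c_\sigma$. Update $-\sigma$ accordingly.

If the event in item 2 never occurs, $u$ is held to the end. Since $|\xi_n|+s_n/6<1$ whenever $|\xi_n|<1$, no step leaves the open unit ball. The only possible failure is an accumulation of steps before $t_f$, so the analysis consists of counting steps.

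For $k=0$, the rules are the signed coordinate vectors. To find a certificate of least load, sort the $d$ weights by counter and take the shortest initial list whose projections onto $\zeta^\perp$ are linearly dependent. The signs of the dependence, oriented so that $\beta\ge0$, give the rules. This takes $O(d^3)$ arithmetic operations. For $k\ge1$, finitely many linear programs suffice, but we do not claim polynomial running time.

## IV. Proof of Convergence

Call $B\in\mathbb R^{d\times m}$ *generic* if any $d$ of its columns are independent. Generic matrices are dense. Call a rule *sound for $B$* if it equals $\operatorname{sign}(B^\top\lambda)$ for some $\lambda$. Sound rules correspond to the facets of $BU$. The first lemma says that they always contain a certificate, however wrong the weights may be.

**Lemma 1.** *Let $B$ be generic. For any weights with $a_{-\sigma}=-a_\sigma$ and any unit vector $\zeta$, there is a certificate for $\zeta$ whose rules are all sound for $B$.*

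*Proof.* For a unit vector $\lambda$, put $q=B^\top\lambda$ and define
$$\pi_\sigma(\lambda)=\prod_{i:\,\sigma_i\ne0}\max(\sigma_iq_i,0),\qquad \Phi(\lambda)=\sum_{\sigma\text{ sound}}\pi_\sigma(\lambda)\,a_\sigma .$$

We first show that $\pi_\sigma(\lambda)>0$ for some sound $\sigma$. Consider the vectors $q'=B^\top\lambda'$ with $\lambda'\ne0$ whose nonzero entries satisfy $q_i'q_i>0$. Choose one with the most zero entries. By genericity it has at most $d-1$ zeros.

Suppose it has fewer. Then there is $\lambda''$, independent of $\lambda'$, such that $q''=B^\top\lambda''\neq0$ vanishes wherever $q'$ does. Take $s$ of least absolute value for which $q'+sq''$ has an additional zero. No entry has reversed its sign, which contradicts the choice of $q'$. Thus $q'$ has exactly $m-d+1=k+1$ nonzero entries, and $\sigma=\operatorname{sign}q'$ is as required.

The map $\Phi$ is continuous and odd. By the Borsuk–Ulam theorem [14], every continuous odd map from the unit sphere of $\mathbb R^d$ to $\mathbb R^{d-1}$ has a zero. Applied to the projection of $\Phi$ onto $\zeta^\perp$, this gives $\lambda$ with $\Phi(\lambda)\in\mathbb R\zeta$. Replacing $\lambda$ by $-\lambda$ if necessary makes the multiple nonnegative.

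Let $\Sigma$ consist of the sound rules with $\pi_\sigma(\lambda)>0$. Any vertex with $u_iq_i\ge0$ for all $i$ obeys them all. Dividing $\Phi(\lambda)$ by $\sum_{\sigma\in\Sigma}\pi_\sigma(\lambda)$ gives (4). ∎

The next two lemmas apply to any absolutely continuous signal $\xi$ with $\xi(0)=0$ and any continuous $\psi>0$, because we reuse them in Section VI. Fix $N$ completed steps, and suppose that the following holds.

**Condition (C).** There are constants $0<\mu\le V$, a partition of $[0,t_N]$ into at most $J$ intervals, and generic matrices $B_j$ with the following properties. At almost every time in the $j$th interval, $|\psi\dot\xi|\le V$, and every unit vector $\lambda$ satisfies
$$\lambda^\top B_ju=\|B_j^\top\lambda\|_1\quad\Longrightarrow\quad\lambda^\top\psi\dot\xi\ge\mu/2. \tag{5}$$

Put $\gamma=\mu/(2V)\le1/2$ and $\kappa=6JV/\mu$. The only properties of the stopping rule used in the lemmas are
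$$|y_n|\le1,\qquad \frac{s_n}{6}\le V\int_{t_n}^{t_{n+1}}\frac{dt}{\psi}. \tag{6}$$

**Lemma 2.** *Under (C), all rules satisfy $c_\sigma\le\kappa^2$ and $|a_\sigma|\le\sqrt3\,\kappa$ throughout the $N$ steps.*

*Proof.* An update increases $|a_\sigma|^2$ by $2a_\sigma^\top y_n+|y_n|^2<3$. Hence $|a_\sigma|^2\le3c_\sigma$, and it suffices to bound the counters.

Let $K_j$ be the largest counter once all steps ending in the first $j$ intervals are complete, with $K_0=0$. Of the steps that end in the $j$th interval, only the first can begin outside it. After that step, all counters are at most $K_{j-1}+1$. Consider the remaining steps.

Let $\sigma=\operatorname{sign}(B_j^\top\lambda)$ be sound, with $|\lambda|=1$. If $u$ obeys $\sigma$, then (5) and (6) give $\lambda^\top y_n\ge\gamma$. If $u$ obeys $-\sigma$, they give $-\lambda^\top y_n\ge\gamma$. Thus every update of the pair $\pm\sigma$ increases $\lambda^\top a_\sigma$ by at least $\gamma$. If its counter grows from $c$ to $c'$, then
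$$\gamma(c'-c)\le\sqrt3\,(\sqrt{c'}+\sqrt c),\qquad\text{so}\qquad\sqrt{c'}\le\sqrt c+\sqrt3/\gamma .$$
The counters of sound rules therefore never exceed $K^*=(\sqrt{K_{j-1}+1}+\sqrt3/\gamma)^2$ during these steps.

By Lemma 1, each selected certificate has load at most $K^*$. Only its rules are updated, so $K_j\le K^*+1$. Since $2\le1/\gamma$,
$$\sqrt{K_j}\le\sqrt{K_{j-1}}+2+\sqrt3/\gamma\le\sqrt{K_{j-1}}+3/\gamma .$$
Summing over $j$ bounds every counter by $(3J/\gamma)^2=\kappa^2$. ∎

**Lemma 3.** *Under (C),*
$$N\le6R\kappa^3+21\kappa V\int_0^{t_N}\frac{dt}{\psi}. \tag{7}$$

*Proof.* Let $L$ be the number of steps that contain an update. Lemma 2 gives $L\le R\kappa^2$. Expanding $|\xi_n+s_ny_n/6|^2$ shows that every step satisfies
$$\frac{s_{n+1}}{s_n}\ge1-\frac{\xi_n^\top y_n}{3}-\frac{s_n}{36}\ge\frac{23}{36}>e^{-1/2}. \tag{8}$$

In a step without an update, $a_\sigma^\top y_n\ge1$ for all $\sigma\in\Sigma$. Then (4) gives $\beta\zeta_n^\top y_n\ge1$, where $\beta\le\sqrt3\kappa$. With $\theta=1/(\sqrt3\kappa)<1$, it follows that
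$$-\xi_n^\top y_n\ge\theta|\xi_n|\ge\theta(1-s_n).$$
For such a step, (8) improves to
$$\frac{s_{n+1}}{s_n}\ge1+\frac\theta3-\frac{13s_n}{36}\ge\Big(1+\frac\theta3\Big)\Big(1-\frac{13s_n}{36}\Big)\ge e^{\theta/4-s_n/2}.$$

Multiply these bounds over all steps and use $s_N\le1=s_0$. Writing $\Lambda$ for the integral in (7) and using (6), we obtain
$$\frac{(N-L)\theta}{4}\le\frac L2+\frac12\sum_{n<N}s_n\le\frac L2+3V\Lambda .$$
Hence $N\le(3L+12V\Lambda)/\theta$, which implies (7). ∎

We now return to system (1). Let $\mathcal X$ be the closed $\delta$-neighborhood of the path, and let $D_g$ satisfy $\|g^c(x)-g^c(x')\|\le D_g|x-x'|$ on $\mathcal X$. Define
$$V=\max_{\mathcal X\times U\times W}|f+g^cu+g^{uc}w|+\max_t|\dot r|+\frac{\delta}{t_f},\qquad J=1+\Big\lfloor\frac{4D_gVt_f}{\mu}\Big\rfloor,\qquad\kappa=\frac{6JV}{\mu}.$$
The controller uses none of these constants.

**Theorem 1 (Exact arrival).** *Under Assumption 1, for every $w$, the controller of Section III keeps $|x(t)-r(t)|\le\psi(t)$ and achieves $x(t_f)=x_{tg}$. For $t<t_f$, the number of switches in $[0,t]$ is at most*
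$$6\kappa^3\,2^k\binom{m}{k+1}+21\kappa\,\frac{Vt_f}{\delta}\ln\frac{t_f}{t_f-t}. \tag{9}$$

*Proof.* During any finite number of steps, the state stays in the tube. There $\psi\dot\xi=\dot x-v$ with $v=\dot r+\dot\psi\xi$, so $|\psi\dot\xi|\le V$. Also $\mu\le V$, because the bracket in (2) equals $\lambda^\top(f+g^cu+g^{uc}w-v)$ for suitable $u$ and $w$.

Split $[0,t_f]$ into $J$ equal intervals. On each, $g^c(x(t))$ differs from its initial value by at most $D_gVt_f/J<\mu/4$. We can therefore choose a generic $B_j$ with $\|g^c(x(t))-B_j\|\le\mu/4$ there. If $|\lambda|=1$ and $\lambda^\top B_ju=\|B_j^\top\lambda\|_1$, then
$$\lambda^\top g^c(x)u\ge\|g^c(x)^\top\lambda\|_1-\mu/2 .$$
Consequently $\lambda^\top(\dot x-v)\ge H(x,v)-\mu/2\ge\mu/2$, and (C) holds.

Lemma 3 now gives (9). In particular, steps cannot accumulate before $t_f$. Thus $|\xi|<1$ on $[0,t_f)$, and $\psi(t_f)=0$ gives $x(t_f)=x_{tg}$. ∎

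**Corollary 1 (Finitely many switches).** *Under Assumption 1, let $0<\varepsilon<\delta$ and stop switching at time $t_f-\varepsilon/V$. Then $|x(t_f)-x_{tg}|\le\varepsilon$ for every $w$, and the number of switches is at most*
$$6\kappa^3\,2^k\binom{m}{k+1}+21\kappa\,\frac{Vt_f}{\delta}\ln\frac{Vt_f}{\varepsilon}.$$

*Proof.* At the stopping time, $|x-r|\le\delta\varepsilon/(Vt_f)$. While $x\in\mathcal X$, this error grows at rate at most $V-\delta/t_f$. It therefore remains at most $\varepsilon<\delta$ until $t_f$, and $x$ remains in $\mathcal X$. The count follows from (9). ∎

Choosing this stopping time requires an upper bound on $V$, which may replace $V$ throughout. Such a bound also removes the need for continuous observation. If step $n$ ends when $\int_{t_n}^{t}d\tau/\psi=s_n/(6V)$, then $|\xi-\xi_n|\le s_n/6$ during the step and (6) holds. The same results then follow with the state measured only at the times $t_n$.

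Assumption 1 is weaker than the hypotheses of [1, Theorem 1], provided the Lipschitz bounds of [1] hold on the segment from $x_0$ to $x_{tg}$. Let $\Gamma=\|g^c(x_0)^\dagger\|_\infty$, and let
$$c=\|f(x_0)\|_\infty+\|g^{uc}(x_0)\|_\infty+D_S\|x_{tg}-x_0\|_\infty ,$$
where $D_S$ is the sum of the $\infty$-norm Lipschitz constants of $f$ and $[g^c\ g^{uc}]$. Those hypotheses imply $\Gamma c<1/2$ and $\Gamma\|x_{tg}-x_0\|_\infty\le t_f/2$. Since $\|\lambda\|_1\le\Gamma\|g^c(x_0)^\top\lambda\|_1$, the bracket in (2) along the straight path is at least
$$\|\lambda\|_1\big(1/\Gamma-c-\|x_{tg}-x_0\|_\infty/t_f\big)>0 .$$
Assumption 1 therefore holds for small $\delta$.

## V. Lower Bounds

We first record why a margin of authority is needed. The arguments are standard in pursuit games [23].

**Proposition 1.** *The following statements hold even if the dynamics are known.*

*(i) If $H(r(t),\dot r(t))<0$ at some time, there are $\delta_0>0$ and a constant $w$ for which no input keeps $|x-r|\le\delta_0$ on $[0,t_f]$. If $f,g^c,g^{uc}$ are constant and $r$ is the straight path, this $w$ forces $|x(t_f)-x_{tg}|\ge|H|t_f$.*

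*(ii) If $g^{uc}(x_{tg})W\not\subseteq g^c(x_{tg})U$, there is $\varepsilon>0$ such that no causal controller guarantees $|x(t_f)-x_{tg}|\le\varepsilon$ from any initial state.*

*Proof.* (i) Take a minimizer $\lambda$ in (2), and let $w=-\operatorname{sign}(g^{uc}(r(t))^\top\lambda)$. On a time interval of some length $\tau$, every state near $r$ and every input satisfy $\lambda^\top(\dot x-\dot r)\le-\alpha<0$. Choose $\delta_0$ small with $2\delta_0<\alpha\tau$. In the constant case, the inequality holds everywhere with $\alpha=|H|$.

(ii) By separation, some unit vector $\lambda$ satisfies $\|g^{uc}(x_{tg})^\top\lambda\|_1-\|g^c(x_{tg})^\top\lambda\|_1=\alpha>0$. Consider two runs $x_\pm$ with $w=0$ until $t_f-\tau$ and $w=\pm\operatorname{sign}(g^{uc}(x_{tg})^\top\lambda)$ afterwards. They agree at time $t_f-\tau$.

If both end within $\varepsilon=\alpha\tau/3$ of the target, both are within $O(\tau)$ of it on the last interval. There $\lambda^\top(\dot x_+-\dot x_-)\ge2\alpha-O(\tau)\ge\alpha$ for small $\tau$. Their endpoints then differ by at least $3\varepsilon$, a contradiction. ∎

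We next show that both terms in Corollary 1 are needed. Fix $m\ge d$ and $0<\rho<1$. For $b=(b_0,\dots,b_k)\in\{-1,1\}^{k+1}$, consider
$$\dot x_i=u_i\quad(i<d),\qquad\dot x_d=\frac1{k+1}\sum_{j=0}^kb_ju_{d+j}+\rho w, \tag{10}$$
with $p=1$, $x_0=0$, $t_f=1$ and $x_{tg}=(0,\dots,0,(1-\rho)/2)$.

Here $H(x,v)\ge1-\rho-|v|$. For the straight path and $\delta=(1-\rho)/4$, Assumption 1 holds with $\mu\ge(1-\rho)/4$. Moreover $J=1$, and both $\kappa$ and $Vt_f/\delta$ are $O(\sqrt d/(1-\rho))$.

**Theorem 2 (Cost of redundancy).** *Let $0<\varepsilon<(1-\rho)/2$. Suppose one controller achieves accuracy $\varepsilon$ with at most $N$ switches for every system (10) and every $w$. Then*
$$N+1\ge\tfrac12e^{\rho^2(k+1)/2}\qquad\text{and}\qquad N+1\ge\frac{\ln(1/\varepsilon)}{\ln(3/\rho)} .$$
*If $\rho\ge k/(k+1)$, then also $N+1\ge2^k$.*

*Proof.* *Part 1: Dependence on $k$.* Say that $u\in U$ *exposes* $b$ if $|\sum_jb_ju_{d+j}|>\rho(k+1)$. Show the controller the trajectory with $\dot x_i=u_i$ for $i<d$ and $x_d\equiv0$. Record its first $N+1$ input values, or all of them if there are fewer.

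Suppose that some $b$ is exposed by none of these values. Then
$$w=-\frac{1}{\rho(k+1)}\sum_jb_ju_{d+j}$$
is admissible, and reproduces this trajectory in system $b$ while these values are in use. The controller either makes more than $N$ switches or ends with $x_d=0$. Both outcomes are excluded, so every $b$ is exposed.

By Hoeffding's inequality, one input exposes at most a fraction $2e^{-\rho^2(k+1)/2}$ of the vectors $b$. This gives the first bound. If $\rho(k+1)\ge k$, exposure requires all the products $b_ju_{d+j}$ to have the same strict sign. One input then exposes at most two of the $2^{k+1}$ vectors, which gives the third bound.

*Part 2: Dependence on $\varepsilon$.* Fix $b$, and put $\alpha=\rho/3$ and $T_j=1-\alpha^j$. Suppose $w$ has been chosen before $T_j$ and $\alpha^{j+1}>\varepsilon$. We claim that one of the continuations $w\equiv\pm1$ causes a switch in $(T_j,T_{j+1})$.

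Otherwise, both runs use the same input there. Their values of $x_d(T_{j+1})$ differ by $2\rho(1-\alpha)\alpha^j\ge4\alpha^{j+1}$, so one is at least $2\alpha^{j+1}$ from its target value. Continuing that run with $w=0$ leaves a final error of at least $\alpha^{j+1}>\varepsilon$. This proves the claim.

If $\alpha^{N+1}>\varepsilon$, the claim for $j=0,\dots,N$ yields a run with $N+1$ switches. Hence $\alpha^{N+1}\le\varepsilon$. ∎

For $\rho=(k+1)/(k+2)$, the parameters $\kappa$ and $Vt_f/\delta$ are polynomial in $m$. Among tasks with such parameters, the worst-case learning cost thus lies between $2^k$ and $2^k\binom{m}{k+1}$, up to polynomial factors. The bounds agree in this sense when either $k$ or $d$ is fixed. We have not closed the gap in general.

## VI. Underactuated Systems

We now drop the rank condition and place the target at $x_{tg}=0$.

**Assumption 2.** Near $0$, the maps $f$ and $g^c$ are $C^\infty$, $f(0)=0$, and $g^c$ has constant rank $d_0\ge1$. In addition:

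(a) There is $\rho<1$ such that $g^{uc}(x)W\subseteq\rho\,g^c(x)U$ for all $x$ near $0$.

(b) There is an integer $\ell\ge1$ such that, for all small $\tau$, every $x$ with $|x|\le\tau^\ell$ can be steered to $0$ in time $\tau$ with $w=0$ and a measurable input satisfying $\|u\|_\infty\le\tau^{1/\ell}$.

By Proposition 1(ii), condition (a) with $\rho=1$ is necessary if all targets near $0$ are to be reachable. Condition (b) concerns only the unattacked system, and is a small-input form of the growth rate condition in [20]. It covers two standard cases.

- Suppose the linearization at $0$ is controllable. Its input-to-endpoint map has a right inverse of norm $O(\tau^{-d})$, and the nonlinear endpoint map has bounded second derivatives. The inverse function theorem gives (b) with $\ell=2d+1$.
- Suppose $f=0$, and the columns of $g^c$ with their brackets of length at most $s$ span $\mathbb R^d$. The control distance is $O(|x-x'|^{1/s})$ on compact sets [21], which gives (b) with $\ell=2s$.

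The method has two loops. The inner loop, from Section III, suppresses the adversary. The outer loop learns a local series for the remaining dynamics and steers with it.

For a signal $\omega$ with values in $[-1,1]^{d_0}$, put $\omega_0\equiv1$. For words $I$ in the letters $0,\dots,d_0$, define iterated integrals by
$$E_\emptyset=1,\qquad E_{Ii}[\omega](t)=\int_0^tE_I[\omega](s)\,\omega_i(s)\,ds .$$
The following is a form of their classical linear independence [17].

**Lemma 4.** *For each $M\ge0$, there are a piecewise constant signal $\omega^M$ on $[0,1]$ and times $\vartheta_i\in[0,1]$ such that the matrix $\mathbf E_M=\big(E_I[\omega^M](\vartheta_i)\big)_{i,\,|I|\le M}$ is square and invertible.*

*Proof.* Among piecewise constant signals of positive finite duration, choose one for which the vectors $(E_I(t))_{|I|\le M}$ span a subspace of largest dimension. Call a family $(\alpha_I)$ *null* if $\sum\alpha_IE_I$ vanishes at the end of every piecewise constant extension of this signal. If the subspace is proper, maximality gives a nonzero null family.

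Append an arbitrary constant piece to any extension, and differentiate with respect to its length at zero. This gives $\sum_i\omega_i\sum_I\alpha_{Ii}E_I=0$ for every admissible value of $\omega$. Hence $(\alpha_{Ii})_I$ is null for each letter $i$.

Apply this repeatedly to remove the letters of a longest word $I^*$ with $\alpha_{I^*}\ne0$. The result is $\alpha_{I^*}E_\emptyset=0$, a contradiction. The span is therefore the whole space, and we select times that give a basis. Rescaling the duration to $1$ multiplies each column by a positive number. ∎

**Theorem 3 (Underactuated arrival).** *There is a family of controllers, indexed by small $\delta>0$ and otherwise depending only on $d$, $m$ and $t_f$, with the following property. For every system satisfying Assumption 2 there is $\delta_0>0$ such that, if $\delta\le\delta_0$ and $|x_0|\le(\delta t_f)^{\ell+1}$, then $x(t_f)=0$ for every $w$.*

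*In particular, the choice $\delta=1/\ln(1/|x_0|)$ gives a single controller that succeeds, for each such system, from all sufficiently small $x_0\ne0$.*

*Proof.* Throughout, $\delta$ is small. Implied constants may depend on the system and on $t_f$, but not on $\delta$, $w$ or the stage.

*Part 1: Finding the actuated directions.* Let $T_0=e^{-1/\delta}$. On $[0,T_0]$, apply the $2^m$ vertices of $U$ for equal durations. Let the columns of $Y$ be the observed average velocities.

Since $x=O(\delta)$ on this interval, $Y=Y_0+O(\delta)$. The columns of $Y_0$ have the form $g^c(0)u+g^{uc}(0)\bar w_u$ with $\bar w_u\in W$, and by (a) they lie in $S=\operatorname{Im}g^c(0)$. For each unit vector $\lambda\in S$, one of them has inner product at least $(1-\rho)\|g^c(0)^\top\lambda\|_1$ with $\lambda$. Thus $Y_0$ has rank $d_0$, and its nonzero singular values are bounded below by a positive constant.

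It follows that exactly $d_0$ singular values of $Y$ exceed $\sqrt\delta$, and that their left singular vectors lie within $O(\delta)$ of $S$. The controller takes these vectors as the rows of a matrix $P$.

On a fixed small ball about $0$, we have $|Pv|\ge|v|/2$ for $v\in\operatorname{Im}g^c(x)$. Let $G(x):\mathbb R^{d_0}\to\operatorname{Im}g^c(x)$ be the inverse of $P$ on that space, and put $F=f-GPf$. The derivatives of $F$ and $G$ of each order are bounded independently of $P$. By (a), $\dot x-f(x)\in\operatorname{Im}g^c(x)$. Hence every trajectory in the ball satisfies
$$\dot x=F(x)+G(x)P\dot x. \tag{11}$$

*Part 2: Suppressing the adversary.* Define stages by $\tau_j=\delta(t_f-T_j)$ and $T_{j+1}=T_j+\tau_j$. We prove by induction that
$$|x(T_j)|\le\tau_j^{\ell+1/2}. \tag{12}$$
This holds for $j=0$, since $|x(T_0)|\le(\delta t_f)^{\ell+1}+O(T_0)$.

Fix a stage satisfying (12), write $\tau=\tau_j$, and shift its starting time to $0$. Speeds are bounded near the origin, so $x=O(\tau)$ throughout the stage. Let $M$ be the largest integer $M\le1/\tau$ with $\|\mathbf E_M^{-1}\|_\infty\le1/\tau$. Since $M\to\infty$ as $\tau\to0$, we have $M\ge\ell+1$. Put
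$$h=e^{-1/\tau},\qquad\nu=1/\ln(1/\tau),\qquad\eta=h^{M+1}.$$

Let $\omega$ be a causally specified measurable command with values in $[-1,1]^{d_0}$. Run the procedure of Section III afresh, in dimension $d_0$, on
$$\xi(t)=\frac1\eta\Big(Px(t)-Px(0)-\nu\int_0^t\omega\Big),\qquad\psi\equiv\eta .$$
For the analysis, take a generic $B$ close to $Pg^c(0)$. If $|\lambda|=1$ and $\lambda^\top Bu=\|B^\top\lambda\|_1$, then (a) gives
$$\lambda^\top\eta\dot\xi\ge(1-\rho)\|g^c(x)^\top P^\top\lambda\|_1-2\|B-Pg^c(x)\|-|f(x)|-\nu\sqrt{d_0}.$$
The right side is bounded below by a positive constant, and $\eta\dot\xi$ is bounded. Thus (C) holds with $J=1$. By Lemma 3, the stage has finitely many switches and $|\xi|<1$ throughout.

Let $z$ solve
$$\dot z=F(z)+\nu G(z)\omega,\qquad z(0)=x(0). \tag{13}$$
By (11), $x$ solves the same equation with the added term $\eta G(x)\dot\xi$. Since $|\xi|<1$ and $\dot x$ is bounded, integration by parts shows that the integral of this term is $O(\eta)$. Grönwall's inequality gives
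$$|x-z|=O(\eta). \tag{14}$$

*Part 3: Learning the response.* Repeated use of the fundamental theorem of calculus in (13) gives the Chen–Fliess expansion
$$z(t)=\sum_{|I|\le\ell+1}C_IE_I[\omega](t)+O(t^{\ell+2}). \tag{15}$$
The vectors $C_I$ are $O(1)$ and do not depend on $\omega$. The remainder is uniform in $\omega$.

On $[0,h]$, use the command $\omega(t)=\omega^M(t/h)$. The controller solves the linear equations
$$x(h\vartheta_i)=\sum_{|I|\le M}\hat C_I\,h^{|I|}E_I[\omega^M](\vartheta_i)$$
for the vectors $\hat C_I$. It then replaces every $\hat C_I$ of norm greater than $1/\tau$ by zero.

By (14) and (15), the coefficients $C_I$, extended by zero for $|I|>\ell+1$, solve these equations up to $O(h^{\ell+2})$. The choice of $M$ therefore gives $\hat C_I=C_I+O(h/\tau)$ for $|I|\le\ell+1$, and none of these coefficients is discarded.

At time $\tau$, the longer words contribute at most $\tau^{-1}\sum_{n\ge\ell+2}((d_0+1)\tau)^n=O(\tau^{\ell+1})$. Hence, uniformly over all continuations of the command to $[0,\tau]$,
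$$\hat z[\omega]:=\sum_{|I|\le M}\hat C_IE_I[\omega](\tau)=z(\tau)+O(\tau^{\ell+1}). \tag{16}$$

*Part 4: Steering.* At time $h$, the controller selects a continuation for which $|\hat z[\omega]|$ is within $h$ of its infimum.

By (12), $|z(h)|\le\tau^{\ell+1/2}+O(h)\le(\tau-h)^\ell$. Condition (b) gives a trajectory $\bar x$ of the unattacked system from $z(h)$ to $0$ in time $\tau-h$. Its speed is $O(\tau^{1/\ell})$, which is less than $\nu$. By (11), it solves (13) with the admissible command $P\dot{\bar x}/\nu$. The infimum is therefore $O(\tau^{\ell+1})$ by (16).

Applying (16) and (14) to the selected command gives $|x(T_{j+1})|=O(\tau_j^{\ell+1})$. Since $\tau_{j+1}\ge\tau_j/2$, this proves (12) for $j+1$ when $\delta$ is small. Finally, $x=O(\tau_j)$ during stage $j$, so $|x(t)|=O(t_f-t)$ and $x(t_f)=0$. ∎

For driftless systems, this yields a form of the Chow–Rashevskii theorem that needs no model and tolerates an adversary.

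**Corollary 2 (Global arrival).** *Let $f=0$, and let $g^c$ be $C^\infty$, of constant rank and bracket generating on $\mathbb R^d$. Suppose (a) holds everywhere with one $\rho<1$. Then one controller, depending only on $d,m,x_0,x_{tg},t_f$, achieves $x(t_f)=x_{tg}$ for every $w$ once $t_f$ is large enough. The required horizon depends on the system and the endpoints.*

*Proof.* Let $n=\lfloor t_f\rfloor$. Divide the horizon and the segment from $x_0$ to $x_{tg}$ into $n$ equal legs. On each leg, apply Theorem 3 to the next waypoint with $\delta=1/\ln n$. On every leg but the last, stop switching $1/n$ time units before its end.

The durations lie in $[1,2]$. The constants in the proof of Theorem 3 are uniform over targets on the compact segment, including those in (b) by [21]. By induction, each leg starts within $O(1/n)$ of its waypoint, which is less than $\delta^{\ell+1}$ for large $n$. The final estimate in that proof shows that it also ends within $O(1/n)$ of the waypoint, with a uniform constant. The last leg ends exactly at $x_{tg}$. ∎

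## VII. Illustrative Examples

The ADMIRE aircraft model in [1] has $d=m=3$, $g^{uc}=(0,1.6532,0)^\top$, and
$$f(x)=\begin{bmatrix}-0.9967x_1+0.6176x_3+\tfrac12\sin x_1\cos^2x_1\\-0.5057x_2-\tfrac12\sin2x_2\\-0.0939x_1-0.2127x_3+\tfrac12\end{bmatrix},\qquad g^c=\begin{bmatrix}-4.2423&4.2423&1.4871\\-1.2735&-1.2735&0.0024\\-0.2805&0.2805&-0.8823\end{bmatrix}.$$
Here $\Gamma>1$ and $c\ge1.6532$. The condition $\Gamma c<1/2$ of [1] thus fails at every initial state, and the evidence given there is a simulation.

Take $x_{tg}=0$, $\|x_0\|_\infty\le0.25$, $t_f\ge20$, the straight path and $\delta=0.05$. In the tube, $\|x\|_\infty\le0.3$ and $\|v\|_\infty\le0.015$. The components of $v-f(x)-g^{uc}w$ are then bounded in absolute value by $0.5$, $2.12$ and $0.61$. Solving $g^cu=v-f(x)-g^{uc}w$ gives
$$\tfrac12|u_2-u_1|\le0.163,\qquad\tfrac12|u_1+u_2|\le0.834,\qquad|u_3|\le0.66 .$$
Hence $\|u\|_\infty\le0.997<1$, and Assumption 1 holds. Theorem 1 certifies exact arrival against every canard input, using three weight vectors and none of the model coefficients. This calculation does not cover the larger initial state simulated in [1].

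As an underactuated example, consider a unicycle with two lost actuators:
$$\dot x_1=(u_1+\rho w_1)\cos x_3,\qquad\dot x_2=(u_1+\rho w_1)\sin x_3,\qquad\dot x_3=u_2+\rho w_2 .$$
If $0\le\rho<1$, the controller of Corollary 2 parks it exactly at any pose, given enough time, without knowing these equations. If $\rho>1$, Proposition 1(ii) shows that no causal controller can do so.

## VIII. Conclusions

An adversary can prevent identification of the input matrix, but exact arrival at a prescribed time does not require it. For fully actuated systems with a positive margin along a given tube, the learning cost is polynomial in the dimension for fixed redundancy, and must grow exponentially with the redundancy. The same learner gives local exact arrival for the smooth underactuated systems of Assumption 2.

All results assume exact state measurements. Theorem 3 relies on this heavily, and we give no efficient bound on its switching or computation. The case of zero margin is not covered. It also remains open whether the binomial factor in (9) can be removed, and whether certificates can be found in polynomial time for fixed $k\ge1$.
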